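# History-Aware Conformal Prediction without Positivity or a Correct Nuisance Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal prediction sets for censored event times are usually justified by two conditions: positivity of the censoring distribution, and consistency of a censoring or outcome model. We remove both when censoring depends on a continuous-time covariate history. Our procedure, HAPS-B, corrects an arbitrary pilot censoring hazard in one pass through the calibration data. Its survivor-conditional coverage obeys a finite-sample oracle inequality, in which the pilot error is multiplied by the error of the best norm-penalized outcome regression in a reproducing kernel Hilbert space. No such regression is fitted. When the true regressions have bounded norm in that space, undercoverage is of root-$n$ order for every censoring hazard and every pilot. With a universal kernel, coverage is asymptotically valid for every distribution with conditionally independent censoring. It is also asymptotically exact when the probability of observing the event exceeds a chosen floor. Two lower bounds show that neither the product term nor the floor can be removed.

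## 1 Introduction

A patient who is event-free at time $\tau$ has accumulated a covariate history that can sharpen the prediction of the event time $T$. The same history often drives dropout. Calibrating a prediction set for $T$ therefore requires adjusting for a censoring mechanism that depends on an entire path and is hard to model correctly.

Wang, Levis, Yang and Han (2026) introduced History-Aware Prediction Sets (HAPS) for this problem, using inverse probability of censoring weighting (IPCW). Let $G$ be the conditional censoring survival function, $\hat G$ its estimate, $m$ the calibration sample size, and $s_\tau=\mathbb P(T>\tau)$. Their main theorem assumes that $G$ and $\hat G$ exceed some $\eta>0$. It states that, with probability at least $1-\epsilon$, coverage among survivors is at least

$$
1-\alpha-\frac{\|\hat G-G\|_2}{s_\tau\eta^{2}}-\frac{\sqrt{\tfrac12\log(1/\epsilon)}+\kappa}{s_\tau\eta\sqrt m},\tag{1}
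$$

where $\kappa$ is a constant. This gives probably asymptotically approximately correct (PAAC) coverage, meaning coverage at least $1-\alpha-o_p(1)$, provided that $\hat G$ is consistent. Their augmented (AIPCW) extension allows a consistent outcome regression to replace a consistent $\hat G$. It still needs positivity, and the regression is difficult to fit for continuous-time histories.

We propose a balanced version of HAPS, called HAPS-B, and prove three results.

1. **An oracle inequality (Theorem 3.2).** Without positivity, undercoverage is at most a constant multiple of
$$
\frac1{s_\tau\eta}\,\sup_\theta\,\inf_{f\in\mathcal F}\Big\{r\,N(h_\theta-f)+(1+\|f\|_{\mathcal F})\sqrt{\log(6/\epsilon)/m}\Big\}.
$$
Here $r$ is the Hellinger error of the pilot hazard, $h_\theta$ is the outcome regression at threshold $\theta$, $N$ measures approximation error, and $\mathcal F$ is a reproducing kernel Hilbert space (RKHS). The floor $\eta$ is chosen by the user. The infimum is achieved without tuning to $r$ or to $h_\theta$.

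2. **Universal PAAC coverage (Theorem 3.4).** The asymptotic conclusion of (1) holds with no positivity and no correct model. The pilot may be a fixed function unrelated to the data. Under the positivity condition of (1), coverage converges to $1-\alpha$ for continuous scores.

3. **Lower bounds (Theorem 5.1).** The product term has the best possible order. Moreover, no calibration rule is both universally valid and exact under every positive censoring mechanism.

The main tool is a recursion that balances all of $\mathcal F$ on every data sequence while keeping the corrected hazard, on average, within $O(r+m^{-1/2})$ of the pilot.

### 1.1 Related work

**Conformal prediction under censoring.** Candès et al. (2023) and Gui et al. (2024) treat type-I censoring. Sesia and Svetnik (2025), Farina et al. (2025) and Si and Qiu (2026) give doubly robust methods for right censoring, and Paul et al. (2025) treat coarsened data. More recently, Mao (2026) proved a finite-sample product bound for multistate outcomes, assuming positivity and censoring that depends on baseline covariates. Carvisiglia et al. (2026) obtain asymptotic landmark coverage under covariate-free censoring. Yang and Zhao (2026) bound the effect of weight errors under competing risks. The doubly robust guarantees among these depend on the errors of fitted models, one of which must be consistent. Our bound takes an infimum over regressions that are never fitted.

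**Balancing weights.** The principle that balancing a function class can replace an outcome model is well established; see Hirshberg and Wager (2021). Kallus and Santacatterina (2018) and Yiu and Su (2018) balance time-varying covariates over finitely many periods. Pham et al. (2023) balance baseline covariates for discrete-time survival. We work in continuous time, where a subject's weight at time $t$ must not depend on that subject's future. Our sequential construction enforces this exactly.

**Online forecasting.** Tilting a forecast against its accumulated kernel residual is the idea of defensive forecasting (Vovk et al., 2005; Perdomo and Recht, 2025). Our analysis also borrows potential functions from parameter-free learning (Orabona and Pál, 2016), a reciprocal barrier from Batson et al. (2012), and the use of bounded statistics to obtain Hellinger bounds from Baraud et al. (2017). The recursion below and its coverage guarantees are, to our knowledge, new.

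## 2 Problem setup and assumptions

Let $T\in(0,\infty)$ be the event time, $C$ the censoring time, and $Z$ a càdlàg covariate process in $\mathbb R^d$. Write $\bar Z_t$ for the path stopped at $t$. The data $\mathcal D$ are $n$ independent copies of $O=(X,\Delta,\bar Z_X)$, where $X=T\wedge C$ and $\Delta=\mathbf 1(T<C)$.

Let $\mathbb H$ be the space of histories $(t,\bar z_t)$, with the $\sigma$-field generated by time and the path coordinates. For a function $v$ on $\mathbb H$, we abbreviate $v(t,\bar Z_t)$ to $v(t)$. All functions are assumed measurable.

**Prediction target and coverage criterion.** Fix $\alpha\in(0,1)$ and $\tau\ge0$ with $s_\tau>0$. Split $\mathcal D$ into a training set $\mathcal D_{\rm tr}$ and calibration observations $O_1,\dots,O_m$. A score $R(\bar z_\tau,t)\in(-\infty,\infty]$, fitted on $\mathcal D_{\rm tr}$, defines candidate sets and their coverage:

$$
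\mathcal C_\theta(\bar z_\tau)=\{t>\tau:R(\bar z_\tau,t)\le\theta\},\qquad F(\theta)=\mathbb P\{T\in\mathcal C_\theta(\bar Z_\tau)\mid T>\tau\},
$$

for $\theta\in[-\infty,\infty]$. Any finite nested family, such as quantile intervals on a grid, can be written this way.

We condition on $\mathcal D_{\rm tr}$ unless stated otherwise. For a calibrated threshold $\hat\theta$ and an independent test subject,

$$
\mathbb P\{T_{n+1}\in\mathcal C_{\hat\theta}(\bar Z_{\tau,n+1})\mid T_{n+1}>\tau,\mathcal D\}=F(\hat\theta).
$$

Upper bounds are stated for $F(\theta-)=\mathbb P\{R(\bar Z_\tau,T)<\theta\mid T>\tau\}$, which equals $F(\theta)$ when the score has no atoms.

Our only standing assumption on censoring is the conditional independence assumption of Wang et al. (2026), in integrated form.

**Assumption 2.1 (Conditionally independent censoring).** There is a hazard $\lambda:\mathbb H\to[0,\infty)$ such that

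$$
\mathbb P(C>t\mid T,\bar Z_T)=G(t):=\exp\Big\{-\int_0^t\lambda(u)\,du\Big\},\qquad 0\le t\le T.
$$

The integral may diverge, so $G(T)$ may be zero with positive probability.

## 3 Dynamic conformal prediction with balanced weights

### 3.1 Under no right censoring

Define the $[0,1]$-valued variable

$$
Y_\theta=\mathbf 1\{T\in\mathcal C_\theta(\bar Z_\tau)\}+(1-\alpha)\mathbf 1(T\le\tau),
$$

where the first term is zero when $T\le\tau$. Then

$$
\mathbb EY_\theta-(1-\alpha)=s_\tau\{F(\theta)-(1-\alpha)\}.\tag{2}
$$

Without censoring, one would choose the smallest $\theta$ at which the sample mean of $Y_\theta$ reaches $1-\alpha$. Because $Y_\theta\ge0$, discarding a subject's contribution can only enlarge the prediction set. This is what will allow us to dispense with positivity.

### 3.2 Under right censoring

The procedure has three inputs, each of which may depend on $\mathcal D_{\rm tr}$:

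- a pilot hazard $\lambda^0:\mathbb H\to[0,\infty)$ with $\mathbb E\int_0^T\lambda^0\,dt<\infty$, for example $\lambda^0(t)=e^{-t}$;
- a separable RKHS $\mathcal F$ on $\mathbb H$ whose kernel satisfies $K(x,x)\le1$, so that $\sup|f|\le\|f\|_{\mathcal F}$;
- a floor $\eta\in(0,1)$ and a cap $M\ge3$ on the factor by which the pilot may be increased.

Put $\psi(u)=(1+u)/(1-u)$ and $\bar u=(M-1)/(M+1)$, so that $\bar u\ge1/2$ and $\psi(\bar u)=M$.

**Algorithm 1 (HAPS-B).** Set $S_0=0\in\mathcal F$ and $b_0=m$. For $k=1,\dots,m$:

1. *Correct the hazard.* Define the following functions on $\mathbb H$:
$$
g_k=\frac{mS_{k-1}}{b_{k-1}^2},\qquad u_k=(-1)\vee(g_k\wedge\bar u),\qquad J_k=\mathbf 1(g_k\le\bar u),\qquad\lambda_k=\lambda^0\psi(u_k).
$$

2. *Weight subject $k$.* Along that subject's history, let
$$
w_k(t)=\exp\int_0^t\lambda_k(u)\,du,\qquad a_k(t)=w_k(t)\mathbf 1\{w_k(t)\le1/\eta\},\qquad W_k=\Delta_ka_k(X_k).
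$$

3. *Record the residual.* For a bounded function $v$, let
$$
A_k(v)=(1-\Delta_k)\,(a_kJ_kv)(X_k)-\int_0^{X_k}a_k\lambda_kv\,dt.
$$
Let $\xi_k\in\mathcal F$ satisfy $\langle f,\xi_k\rangle=(\eta/32)A_k(f)$ for all $f\in\mathcal F$.

4. *Update.* Set $S_k=S_{k-1}+\xi_k$ and $b_k=b_{k-1}-\langle S_{k-1},\xi_k\rangle$.

Output $\mathcal C_{\hat\theta}$, where, with $\inf\emptyset=\infty$,

$$
\hat\theta=\inf\Big\{\theta\in\mathbb R:\frac1m\sum_{k=1}^mW_kY_{\theta,k}\ge1-\alpha\Big\}.
$$

The function $S_{k-1}$ is positive at histories where earlier subjects were censored more often than predicted, and Step 1 raises the hazard there. The number $b_{k-1}$ is a remaining budget for imbalance, and the correction strengthens as it runs out.

Since $\xi_k(x)=(\eta/32)A_k\{K(x,\cdot)\}$, the algorithm needs only kernel integrals along observed paths. For a given pilot and kernel, the same weights serve every $\tau$, $\alpha$ and score.

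**Lemma 3.1 (Balance).** *On every data sequence, $b_k>0$ for all $k$, and*

$$
\Big|\frac1m\sum_{k=1}^mA_k(f)\Big|\le\frac{64\|f\|_{\mathcal F}}{\eta\sqrt m}\qquad\text{for all }f\in\mathcal F.
$$

Apart from truncation, $A_k(f)$ is the AIPCW augmentation term of Robins and Rotnitzky (1992) with working regression $f$. Thus our weighted average is close to the augmented estimator for every $f\in\mathcal F$ at once. Appendix A contains the proof.

### 3.3 Survivor-conditional coverage

Let $h_\theta:\mathbb H\to[0,1]$ be a version of $\mathbb E(Y_\theta\mid\bar Z_t,T>t)$. Precisely, it is a Radon–Nikodym derivative satisfying

$$
\mathbb E\Big[Y_\theta\int_0^Tv\,dt\Big]=\mathbb E\int_0^Th_\theta v\,dt\qquad\text{for all }v\ge0.\tag{3}
$$

It does not depend on the censoring mechanism. We measure the pilot error by

$$
r^2=\mathbb E\int_0^X\big(\sqrt\lambda-\sqrt{\lambda^0}\big)^2dt.
$$

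This is always finite, because $\mathbb E\int_0^X\lambda\,dt\le1$. It is also at most the pilot's expected excess negative log-likelihood.

For a bounded function $v$, put $\|v\|_\infty=\sup|v|$ and

$$
\|v\|_2^2=\mathbb E\int_0^Xv^2(\lambda+\lambda^0)\,dt,\qquad\|v\|_{\sup,2}^2=\mathbb E\operatorname*{ess\,sup}_{t<T}v(t)^2.
$$

Approximation error is measured by the smallest of three quantities:

$$
N(v)=\min\big\{\sqrt M\|v\|_2,\ \ \|v\|_2+r\|v\|_\infty,\ \ \|v\|_{\sup,2}\big\}.
$$

Finally, for $\epsilon\in(0,1)$, let $\ell=\sqrt{\log(6/\epsilon)/m}$ and

$$
\gamma_m=\sup_{\theta\in\mathbb R}\ \inf_{f\in\mathcal F}\big\{rN(h_\theta-f)+(1+\|f\|_{\mathcal F})\ell\big\}.\tag{4}
$$

**Theorem 3.2 (Oracle inequality).** *There is an absolute constant $\kappa$ such that, under Assumption 2.1, the following hold for all inputs of Algorithm 1.*

*(i) With probability at least $1-\epsilon$,*

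$$
F(\hat\theta)\ge1-\alpha-\frac{\kappa\gamma_m}{s_\tau\eta}.
$$

*(ii) If also $G(T)\ge2\eta$ almost surely, then with probability at least $1-\epsilon$,*

$$
F(\hat\theta-)\le1-\alpha+\frac{\kappa}{s_\tau\eta}\big\{\gamma_m+(r^2+\ell^2)\log(1/\eta)\big\}.
$$

The proof is in Appendix B.

Call the kernel *universal* if there are features $\chi_1,\chi_2,\ldots:\mathbb H\to[0,1]$ that generate the $\sigma$-field of $\mathbb H$, and $\mathcal F$ contains all polynomials in them. Such a kernel always exists. Take as features $t/(1+t)$ and the logistic transforms of the coordinates of $Z_{t\wedge q}$ for rational $q$, and set

$$
K(x,x')=\exp\Big\{\sum_{j\ge1}2^{-j}\chi_j(x)\chi_j(x')-1\Big\}.
$$

Expanding the exponential shows that every monomial belongs to $\mathcal F$.

**Corollary 3.3.** *Fix $\epsilon$.*

*(a) In all cases, $\gamma_m\le r+\ell$.*

*(b) If $\sup_\theta\|h_\theta\|_{\mathcal F}\le L$, then $\gamma_m\le(1+L)\ell$ for every censoring hazard and every pilot.*

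*(c) Fix any distribution satisfying Assumption 2.1, any score and a universal kernel. If $r\to0$ and $r\sqrt m\to\infty$, then $\gamma_m=o(r)$.*

*(d) Suppose that $Z$ changes only at fixed visits $0=t_1<\dots<t_p$, and that each conditional law of $T$ given $(\bar Z_{t_j},T>t_j)$ has no atoms. Fix the law of $(T,\bar Z_T)$, the score and the pilot. Use the kernel above, adding the features $\mathbf 1(t\ge t_j)$ and including each $t_j$ among the times $q$. Then $\gamma_m\to0$ uniformly over all censoring hazards.*

Part (a) is the counterpart of (1), now without positivity. Part (b) removes the nuisance term. Part (c) shows that, for every fixed distribution and score, undercoverage is of smaller order than the error of a slowly converging pilot. Part (d) gives a vanishing bound that does not depend on the censoring mechanism at all.

For an example of (b), let $Z$ be a finite-state Markov process killed at $T$, with arbitrary time-varying intensities whose sum is at most $L_0$. Suppose the score uses only $Z_\tau$ and is infinite after a fixed horizon. Label a history by $c=Z_t$ before $\tau$ and by $c=(Z_t,Z_\tau)$ from $\tau$ on. A transition in $(t,t']$ has probability at most $L_0(t'-t)$. Hence, for each label, $h_\theta$ is $L_0$-Lipschitz in time and has bounded support. Its norm is therefore bounded for the first-order Sobolev kernel $\mathbf 1(c=c')e^{-|t-t'|}$. Censoring may still depend arbitrarily on the whole history. Averaging this kernel with a universal one increases norms by at most a factor $\sqrt2$.

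The next theorem allows arbitrary continuous-time histories, arbitrary fitted scores and an inconsistent pilot.

**Theorem 3.4 (Universal PAAC coverage).** *Let Assumption 2.1 hold. Fix $\eta$ and a universal kernel, and let $m\to\infty$ and $M\to\infty$. Suppose that*

$$
\mathbb E\Big(\int_0^T|\lambda^0-\lambda^*|\,dt\ \Big|\ \mathcal D_{\rm tr}\Big)\to0\quad\text{in probability}
$$

*for some $\lambda^*>0$ with $\mathbb E\int_0^T\lambda^*dt<\infty$. Then, for every sequence of scores fitted on $\mathcal D_{\rm tr}$,*

$$
F(\hat\theta)\ge1-\alpha-o_p(1),\qquad F(\hat\theta-)\le1-\alpha+\frac{\mathbb P\{G(T)\le\eta\}}{s_\tau}+o_p(1).
$$

The limit $\lambda^*$ need not be related to $\lambda$. In particular, the choice $\lambda^0(t)=\lambda^*(t)=e^{-t}$ meets the hypothesis for every distribution. If $G(T)>\eta$ almost surely, as (1) assumes, and the scores have no atoms, then coverage converges to $1-\alpha$. Corollary 3.3 and Theorem 3.4 are proved in Appendix C.

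## 4 Extensions of HAPS-B

**Post-processing.** The error $r$ concerns hazards, whereas (1) concerns survival functions, so the two bounds are not ordered term by term. Both can be kept. The union of the HAPS-B and HAPS sets satisfies Theorem 3.2(i), and it also satisfies (1) whenever the hypotheses of (1) hold. Wang et al. (2026) use the same union device for their HAPS-DR. The union may overcover when $\hat G$ is inconsistent.

**AIPCW.** A fitted regression can be used when one is available. Let $\Theta\subset\mathbb R$ be finite, and let $\hat h_\theta:\mathbb H\to[0,1]$ be fitted on $\mathcal D_{\rm tr}$. Define

$$
\hat\theta_A=\inf\Big\{\theta\in\Theta:\frac1m\sum_{k=1}^m\big[W_kY_{\theta,k}+A_k(\hat h_\theta)\big]\ge1-\alpha\Big\}.
$$

**Theorem 4.1.** *Under Assumption 2.1, with probability at least $1-\epsilon$,*

$$
F(\hat\theta_A)\ge1-\alpha-\frac\kappa{s_\tau\eta}\max_{\theta\in\Theta}\inf_{f\in\mathcal F}\Big\{rN(h_\theta-\hat h_\theta-f)+(1+\|f\|_{\mathcal F})\sqrt{\frac{\log(6|\Theta|/\epsilon)}m}\Big\}.
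$$

With $M=3$ and $f=0$, the nuisance term is at most a multiple of $r\|h_\theta-\hat h_\theta\|_2$. This is a product bound of the kind in Wang et al. (2026, Theorem 4.1) and Mao (2026, Theorem 3), obtained here without positivity. The infimum also removes any part of the regression error that has bounded norm in $\mathcal F$. The proof is in Appendix B.

## 5 Lower bounds

Let $\tau=0$, let $Z_t\equiv Z$ be uniform on $(0,1)$, and let $R(z,t)=t$. A *calibration rule* is any possibly randomized map from the $n$ observations to a threshold $\hat\theta$. All distributions below satisfy Assumption 2.1, and $F$ is computed under the distribution generating the data.

**Theorem 5.1.**

*(i) Let $r_0,a\in(0,1/4]$ and $\delta=\alpha(1-\alpha)r_0a/3$. There are a pilot, a distribution $P_0$ for which the pilot is exact, and a family $\mathcal P$, all with $G(T)\ge3/8$, with the following properties. Under each $P\in\mathcal P$, we have $r\le2r_0$, and every $h_\theta$ is within $\|\cdot\|_2$-distance $a$ of a constant in $[0,1]$. For every $n$ and every rule,*

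$$
P_0\{F(\hat\theta)>1-\alpha+\delta\}+\sup_{P\in\mathcal P}P\{F(\hat\theta)\le1-\alpha-\delta\}\ge1.
$$

*(ii) Suppose a sequence of rules has $F(\hat\theta)\to1-\alpha$ in probability whenever $T$ has a density and $G(T)$ is bounded away from zero. Then there are a single distribution and a constant $c>0$ such that*

$$
\limsup_{n\to\infty}\mathbb P\{F(\hat\theta)\le1-\alpha-c\}\ge0.7.
$$

By (i), a rule that is accurate when the pilot is correct must undercover elsewhere by the order of the product in (4). By (ii), a universally valid rule must give up exactness for some positive censoring mechanisms, as the floor in Theorem 3.4 does.

The proofs are in Appendix D. Part (i) adapts the mixture constructions of Robins and Ritov (1997), Balakrishnan et al. (2023) and Jin and Syrgkanis (2024). Part (ii) adds a diagonal argument in the spirit of Dembo and Peres (1994).

## 6 Discussion

Conditionally independent censoring alone suffices for PAAC coverage among survivors. A good censoring model, or a kernel that approximates the outcome regression well, improves the rate. Positivity is needed only to rule out overcoverage.

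**Limitations.** Assumption 2.1 excludes unmeasured dependence and atoms in the conditional censoring law. A step-function estimate of $G$ must be smoothed before it can serve as the pilot. With an inconsistent pilot, the rate in Corollary 3.3(b) controls undercoverage only, and Theorem 3.4 controls overcoverage without a rate. We have not optimized the constants or the dependence on $s_\tau$ and $\eta$. The algorithm uses $O(m^2)$ kernel integrals over pairs of paths, and we have not evaluated it numerically.

## Appendix A. Proof of the balance property

Since $w_k'=w_k\lambda_k$, we have

$$
0\le a_k\le\eta^{-1},\qquad\int a_k\lambda_k\,dt\le\eta^{-1},\qquad|A_k(v)|\le2\eta^{-1}\|v\|_\infty.\tag{5}
$$

Thus $\xi_k$ exists and $\|\xi_k\|_{\mathcal F}\le1/16$. Put $x_k=(\eta/32)A_k(u_k)$ and $\Phi_k=m/b_k$. Then $|x_k|\le1/16$ and $\Phi_0=1$.

**Lemma A.1.** *For $1\le k\le m$, we have $b_k>0$, $\|S_k\|_{\mathcal F}\le2\sqrt m$, and*

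$$
\Phi_k-\Phi_{k-1}\le x_k+\min\{1.1x_k^2,\ m^{-1/4}\}.\tag{6}
$$

*Proof.* As long as the recursion is defined, expanding $\|S_j\|_{\mathcal F}^2$ gives

$$
b_j=m-\tfrac12\|S_j\|_{\mathcal F}^2+\tfrac12\sum_{i\le j}\|\xi_i\|_{\mathcal F}^2.
$$

Hence $b_j>0$ implies both $\|S_j\|_{\mathcal F}\le2\sqrt m$ and $\Phi_j\ge512/513$.

Assume inductively that $b_{k-1}>0$, and write $\Phi=\Phi_{k-1}$. Where $J_k=1$, we have $g_k\le u_k$. Where $\lambda_k>0$, we have $u_k>-1$ and so $g_k\ge u_k$. The definition of $A_k$ therefore gives $A_k(g_k)\le A_k(u_k)$, and

$$
x':=\langle g_k,\xi_k\rangle\le x_k\le1/16<\Phi.
$$

Step 4 reads $b_k=b_{k-1}(1-x'/\Phi)$, so $b_k>0$. The map $x\mapsto x/(1-x/\Phi)$ is increasing on $(-\infty,\Phi)$. Consequently,

$$
\Phi_k-\Phi=\frac{x'}{1-x'/\Phi}\le x_k+\frac{x_k^2}{\Phi-x_k}\le x_k+\frac{1.07x_k^2}\Phi.
$$

The last term is at most $1.1x_k^2$. In addition,

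$$
16|x_k|\le\min\{1,\|g_k\|_{\mathcal F}\}\le\min\{1,2\Phi^2/\sqrt m\}.
$$

So the same term is at most $\min\{\Phi^{-1},\Phi^3/m\}\le m^{-1/4}$. ∎

*Proof of Lemma 3.1.* We have $\sum_kA_k(f)=(32/\eta)\langle f,S_m\rangle$. Apply Cauchy–Schwarz and Lemma A.1. ∎

## Appendix B. Proofs of the finite-sample guarantees

We use three lemmas. The first computes the bias, the second controls the corrected hazard, and the third treats a fixed threshold. The symbol $\lesssim$ hides absolute constants.

Let $\mathbb E_k$ denote expectation given $O_1,\dots,O_{k-1}$. Under $\mathbb E_k$, the functions $u_k,J_k,\lambda_k,a_k$ on $\mathbb H$ are fixed, and $T,X,G$ refer to subject $k$. Define

$$
I_k[v]=\mathbb E_k\int_0^Xa_kv\,dt=\mathbb E_k\int_0^Ta_kGv\,dt.
$$

The function $G$ is right-continuous because it is a survival function, and left-continuous by monotone convergence. Hence $G(t)=1-\int_0^t\lambda G\,du$ on $[0,T]$, even if $G$ reaches zero. Together with (5), this gives the pathwise bound

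$$
\int_0^Ta_kG(\lambda_k+\lambda)\,dt\le2/\eta.\tag{7}
$$

Let $\rho_k=\sup\{t\le T:w_k(t)\le1/\eta\}$ and $D_k=w_k(\rho_k)G(\rho_k)$. By the product rule,

$$
D_k=1+\int_0^Ta_kG(\lambda_k-\lambda)\,dt.\tag{8}
$$

**Lemma B.1.** *For any bounded function $v$ determined by $O_1,\dots,O_{k-1}$, and any fixed $\theta$,*

$$
\mathbb E_kA_k(v)=I_k[v(J_k\lambda-\lambda_k)],\tag{9}
$$

$$
\mathbb E_k(W_kY_{\theta,k})=\mathbb EY_\theta+I_k[h_\theta(\lambda_k-\lambda)]-\mathbb E_k\{Y_{\theta,k}D_k\mathbf 1(\rho_k<T)\}.\tag{10}
$$

*Proof.* Given $(T,\bar Z_T)$, the censoring time has density $\lambda G$ on $[0,T]$. This proves (9).

Given the same variables and the earlier subjects, $W_k$ has mean $a_k(T)G(T)=D_k\mathbf 1(\rho_k=T)$. To obtain (10), multiply (8) by $Y_{\theta,k}$ and take expectations. Identity (3) applies because the integrand in (8) is a function of the history and is integrable by (7). ∎

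Put $y=\sqrt\lambda-\sqrt{\lambda^0}$ and $\delta_k=u_k^2(\lambda_k+\lambda^0)$. The definition of $\psi$ gives $\lambda_k-\lambda^0=u_k(\lambda_k+\lambda^0)$. Therefore

$$
u_k(\lambda_k-\lambda^0)=\delta_k,\qquad\big(\sqrt{\lambda_k}-\sqrt{\lambda^0}\big)^2\le\delta_k,\qquad(1-J_k)(\lambda_k+\lambda^0)\le4\delta_k.\tag{11}
$$

The last inequality holds because $u_k=\bar u\ge1/2$ where $J_k=0$. We also have $\lambda\le2\lambda^0+2y^2$ and $I_k[y^2]\le r^2/\eta$.

**Lemma B.2.** *With probability at least $1-\epsilon/2$,*

$$
\frac1m\sum_{k=1}^mI_k[\delta_k+y^2]\le\frac{128}\eta(r^2+\ell^2).\tag{12}
$$

*Proof.* Since $u_k>0$ where $J_k=0$,

$$
\begin{aligned}
u_k(J_k\lambda-\lambda_k)&\le u_k(\lambda-\lambda_k)=u_k\big(2\sqrt{\lambda^0}\,y+y^2\big)-\delta_k\\
&\le2\sqrt{\delta_k}\,|y|+y^2-\delta_k\le3y^2-\delta_k/2.
\end{aligned}
$$

By (9), $\mathbb E_kx_k\le(\eta/32)I_k[3y^2-\delta_k/2]$.

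For the second moment, bound the two terms of $A_k(u_k)$ separately. Use $a_k^2\le a_k/\eta$ for the first, and Cauchy–Schwarz with (5) for the second. This gives

$$
\mathbb E_kA_k(u_k)^2\le\frac2\eta I_k[u_k^2(\lambda+\lambda_k)]\le\frac4\eta I_k[\delta_k+y^2].
$$

Hence $\mathbb E_kx_k^2\le(\eta/256)I_k[\delta_k+y^2]$.

For $|x|\le1/16$, we have $\exp(x+1.1x^2)\le1+x+2x^2$. By (6),

$$
\mathbb E_k\exp(\Phi_k-\Phi_{k-1})\le1+\frac\eta{32}I_k\Big[\frac{13}4y^2-\frac14\delta_k\Big]\le\exp\Big(\frac{r^2}8-\frac\eta{128}I_k[\delta_k]\Big).
$$

Each $I_k[\delta_k]$ is determined by the earlier subjects, so iterating yields

$$
\mathbb E\exp\Big(\Phi_m-1+\frac\eta{128}\sum_kI_k[\delta_k]-\frac{mr^2}8\Big)\le1.
$$

By Markov's inequality, the exponent is at most $\log(2/\epsilon)$ with probability at least $1-\epsilon/2$. Now use $\Phi_m>0$, $1+\log(2/\epsilon)\le m\ell^2$, and $I_k[y^2]\le r^2/\eta$. ∎

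**Lemma B.3.** *Suppose $\ell\le1$. Fix $\theta$, $f\in\mathcal F$ and $f_0:\mathbb H\to[0,1]$. Put*

$$
\Psi=\frac1m\sum_k\{W_kY_{\theta,k}+A_k(f_0)\},\qquad v=h_\theta-f_0-f,\qquad\Gamma=rN(v)+(1+\|f\|_{\mathcal F})\ell.
$$

*With probability at least $1-\epsilon$, we have $\Psi-\mathbb EY_\theta\lesssim\Gamma/\eta$. If $G(T)\ge2\eta$ almost surely, then on the same event*

$$
\mathbb EY_\theta-\Psi\lesssim\eta^{-1}\{\Gamma+(r^2+\ell^2)\log(1/\eta)\}.
$$

*Proof.* **Step 1: reduction to conditional means.** Let $V_k=W_kY_{\theta,k}+A_k(f_0+f)$. By (5), $|V_k|\le3(1+\|f\|_{\mathcal F})/\eta$. The Azuma–Hoeffding inequality and Lemma 3.1 show that, with probability at least $1-\epsilon/2$,

$$
\Big|\Psi-\frac1m\sum_k\mathbb E_kV_k\Big|\lesssim\eta^{-1}(1+\|f\|_{\mathcal F})\ell.
$$

We work on the intersection of this event with (12). By Lemma B.1,

$$
\mathbb E_kV_k-\mathbb EY_\theta=I_k[v(\lambda_k-J_k\lambda)]-I_k[h_\theta(1-J_k)\lambda]-\mathbb E_k\{Y_{\theta,k}D_k\mathbf 1(\rho_k<T)\}.\tag{13}
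$$

**Step 2: the product term.** Let $z_k=\sqrt{\lambda_k}-\sqrt{J_k\lambda}$. Considering $J_k=1$ and $J_k=0$ separately, (11) gives $z_k^2\le4(\delta_k+y^2)$. Thus $m^{-1}\sum_kI_k[z_k^2]\lesssim(r+\ell)^2/\eta$. Moreover,

$$
|\lambda_k-J_k\lambda|\le\min\big\{|z_k|\sqrt{2(\lambda_k+\lambda)},\ \ 2|z_k|\sqrt\lambda+z_k^2\big\}.
$$

From $\lambda_k\le M\lambda^0$ and (7), we have

$$
I_k[v^2(\lambda_k+\lambda)]\le\eta^{-1}\min\{M\|v\|_2^2,\ 2\|v\|_{\sup,2}^2\},\qquad I_k[v^2\lambda]\le\eta^{-1}\|v\|_2^2.
$$

Apply Cauchy–Schwarz to each of the two bounds on $|\lambda_k-J_k\lambda|$. The first yields the first and third entries of $N(v)$, and the second yields the middle entry. Altogether,

$$
\frac1m\sum_kI_k\big[|v|\,|\lambda_k-J_k\lambda|\big]\lesssim\eta^{-1}\{(r+\ell)N(v)+\ell^2\|v\|_\infty\}\lesssim\Gamma/\eta.
$$

The last step uses $N(v)\le\|v\|_\infty\le1+\|f\|_{\mathcal F}$ and $\ell\le1$. The two subtracted terms in (13) are nonnegative, so the first claim follows.

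**Step 3: the discarded mass.** Suppose $G(T)\ge2\eta$, which forces $\eta\le1/2$. By (11), $(1-J_k)\lambda\le8\delta_k+2y^2$.

On $\{\rho_k<T\}$, we have $D_k=G(\rho_k)/\eta\ge2$, and so $D_k\le12(\sqrt{D_k}-1)^2$. Differentiating $\sqrt{w_kG}$ gives

$$
\sqrt{D_k}-1=\frac12\int_0^{\rho_k}\sqrt{w_kG}\,(\lambda_k-\lambda)\,dt.
$$

Both $\int_0^{\rho_k}\lambda_k\,dt$ and $\int_0^{\rho_k}\lambda\,dt$ are at most $\log(1/\eta)$. By Cauchy–Schwarz,

$$
(\sqrt{D_k}-1)^2\le\log(1/\eta)\int_0^Ta_kG\big(\sqrt{\lambda_k}-\sqrt\lambda\big)^2dt.
$$

Since $(\sqrt{\lambda_k}-\sqrt\lambda)^2\le2(\delta_k+y^2)$, the two subtracted terms in (13) sum to at most

$$
\{8+24\log(1/\eta)\}\,I_k[\delta_k+y^2].
$$

Averaging over $k$ and applying (12) proves the second claim. ∎

*Proof of Theorem 3.2.* If $\ell>1$, both claims are trivial for $\kappa\ge1$. Assume $\ell\le1$. The function $\Psi(\theta)=m^{-1}\sum_kW_kY_{\theta,k}$ is nondecreasing and right-continuous. So for real $\theta$,

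$$
\hat\theta\le\theta\iff\Psi(\theta)\ge1-\alpha.\tag{14}
$$

For each $\theta$, apply Lemma B.3 with $f_0=0$ and a nonrandom $f$ for which $\Gamma\le2\gamma_m$. With $\beta=\kappa\gamma_m/\eta$ and $\kappa$ large enough,

$$
\mathbb P\{\Psi(\theta)>\mathbb EY_\theta+\beta\}\le\epsilon\qquad\text{for every }\theta\in\mathbb R.
$$

Let $\Theta_-=\{\theta\in\mathbb R:F(\theta)<1-\alpha-\beta/s_\tau\}$. By (2) and (14), $\mathbb P(\hat\theta\le\theta)\le\epsilon$ for every $\theta\in\Theta_-$. We have $F(\infty)=1$ and $F(\theta)\to0$ as $\theta\to-\infty$. So the failure event in (i) is the union of the nested events $\{\hat\theta\le\theta\}$ over $\theta\in\Theta_-$. Its probability is at most $\epsilon$ by continuity from below.

For (ii), let $\beta'=\kappa\eta^{-1}\{\gamma_m+(r^2+\ell^2)\log(1/\eta)\}$. The second claim of Lemma B.3, with (2) and (14), gives $\mathbb P(\hat\theta>\theta)\le\epsilon$ for every real $\theta$ with $F(\theta)>1-\alpha+\beta'/s_\tau$. The failure event in (ii) is the union of these nested events. ∎

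*Proof of Theorem 4.1.* The claim is trivial if $\log(6|\Theta|/\epsilon)>m$. Otherwise, apply Lemma B.3 to each $\theta\in\Theta$ at level $\epsilon/|\Theta|$, with $f_0=\hat h_\theta$ and an $f$ attaining the infimum within a factor of two. By a union bound, the first conclusion of the lemma holds for all $\theta\in\Theta$ with probability at least $1-\epsilon$. If $\hat\theta_A$ is finite, then $\Psi\ge1-\alpha$ at that threshold, and (2) gives the result. If $\hat\theta_A=\infty$, coverage is one. ∎

## Appendix C. Proofs of the asymptotic guarantees

For a universal kernel, let $\mathcal U$ be the class of functions $\varphi(\chi_1,\dots,\chi_j)$ with $j$ finite and $\varphi$ continuous on $[0,1]^j$. We use two standard facts.

- **(U1)** Each element of $\mathcal U$ is a uniform limit of elements of $\mathcal F$, by the Weierstrass theorem.
- **(U2)** For any finite measure $Q$ on $\mathbb H$, a function with values in $[0,L]$ is an $L^2(Q)$ limit of elements of $\mathcal U$ with values in $[0,L]$. This follows from martingale convergence along $\sigma(\chi_1,\dots,\chi_j)$ and the density of continuous functions on a cube.

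### C.1 Proof of Corollary 3.3

For (a), take $f=0$ in (4). For (b), take $f=h_\theta$.

**Part (c).** Let $Q(v)=\mathbb E\int_0^TvG\lambda\,dt$, a measure of total mass at most one. For $\theta<\theta'$, (3) shows that $h_\theta\le h_{\theta'}$ holds $Q$-almost everywhere, and that

$$
\|h_{\theta'}-h_\theta\|_{L^2(Q)}^2\le Q(h_{\theta'}-h_\theta)\le F(\theta')-F(\theta).
$$

Hence $\{h_\theta\}$ is totally bounded in $L^2(Q)$. Fix $\zeta>0$. By (U1) and (U2), there is $L_\zeta<\infty$ such that every $\theta$ admits an $f$ with

$$
\|f\|_{\mathcal F}\le L_\zeta,\qquad\|h_\theta-f\|_{L^2(Q)}\le\zeta,\qquad\|h_\theta-f\|_\infty\le2.
$$

Since $\lambda^0\le2\lambda+2y^2$, we have $N(v)\le2\|v\|_{L^2(Q)}+3r\|v\|_\infty$. Therefore

$$
\gamma_m/r\le2\zeta+6r+(1+L_\zeta)\ell/r\to2\zeta.
$$

As $\zeta$ is arbitrary, $\gamma_m=o(r)$.

**Part (d).** The bound $r^2\le1+\mathbb E\int_0^T\lambda^0dt$ and the norm $\|\cdot\|_{\sup,2}$ do not involve $\lambda$. It suffices to show that, in this norm, $\{h_\theta\}$ is totally bounded and lies in the closure of $\mathcal F$.

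Put $t_{p+1}=\infty$ and $B_j(t,z)=\mathbb P(T>t\mid\bar Z_{t_j}=z,T>t_j)$. For $t\in[t_j,t_{j+1})$, we may take

$$
h_\theta(t,z)=\mathbb E\{Y_\theta\mathbf 1(T>t)\mid\bar Z_{t_j}=z,T>t_j\}\big/B_j(t,z),
$$

with $0/0=0$. The process $h_\theta(t)\mathbf 1(T>t)+Y_\theta\mathbf 1(T\le t)$ is a right-continuous martingale with limit $Y_\theta$. Doob's inequality gives

$$
\|h_\theta-h_{\theta'}\|_{\sup,2}^2\le4|F(\theta)-F(\theta')|,
$$

which proves total boundedness.

Next, replace the denominator $B_j$ by $B_j\vee\zeta$. This changes the function before $T$ only if $B_j(T,\bar Z_{t_j})<\zeta$ for some $j$ with $T>t_j$. That event has probability at most $p\zeta$, because the conditional laws have no atoms.

For each $z$, the modified function is continuous in $t/(1+t)$ on the closed visit interval. Its piecewise linear interpolants in this variable converge in $\|\cdot\|_{\sup,2}$, by bounded convergence. Each interpolant has finitely many coefficients, which are bounded functions of $z$. Approximate them in $L^2$ by continuous functions of the features. Joining the intervals with the features $\mathbf 1(t\ge t_j)$ gives an element of $\mathcal U$, and (U1) completes the proof. ∎

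### C.2 Proof of Theorem 3.4

We first show that the corrected hazard is consistent on average, whatever the limit of the pilot.

**Lemma C.1.** *Under the conditions of Theorem 3.4, $\Xi_m:=m^{-1}\sum_kI_k[|\lambda_k-\lambda|]\to0$ in probability.*

*Proof.* It suffices to show $\mathbb E\Xi_m\to0$ for every deterministic sequence of pilots converging to $\lambda^*$. That statement makes $\mathbb E\Xi_m$ uniformly small for large $m$ and pilots near $\lambda^*$. Conditioning on $\mathcal D_{\rm tr}$ then covers random pilots.

Write $\bar I[v_k]=m^{-1}\sum_k\mathbb EI_k[v_k]$ and $\mu(v)=\mathbb E\int_0^TGv\,dt$. For nonrandom $v\ge0$, we have $\bar I[v]\le\mu(v)/\eta$. Also $\mu(\lambda)\le1$, $\mu(\lambda^*)<\infty$ and $\mu(|\lambda^0-\lambda^*|)\to0$.

**Step 1: two consequences of the recursion.** Lemma 3.1, (9), (7) and (U1) give

$$
\bar I[\varphi(J_k\lambda-\lambda_k)]\to0\qquad\text{for every }\varphi\in\mathcal U.\tag{15}
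$$

Summing (6) gives $\sum_kx_k\ge-1-m^{3/4}$. By (9), $\liminf\bar I[u_k(J_k\lambda-\lambda_k)]\ge0$. Hence

$$
\limsup\bar I[(\varphi-u_k)(J_k\lambda-\lambda_k)]\le0\qquad\text{for every }\varphi\in\mathcal U.\tag{16}
$$

**Step 2: convergence of $u_k$.** Let $u^*=(\lambda-\lambda^*)/(\lambda+\lambda^*)$, so that $\lambda=\lambda^*\psi(u^*)$. Fix $\zeta>0$. Truncating $\lambda/\lambda^*$ and applying (U2) to the finite measure $\lambda^*d\mu$ gives a nonnegative $q\in\mathcal U$ with $\mu(|\lambda-q\lambda^*|)\le\zeta$.

Set $\varphi=(q-1)/(q+1)\in\mathcal U$, so that $\psi(\varphi)=q$. Since $q$ is bounded and $M\to\infty$, eventually $\varphi\le\bar u$. Then $\varphi\le u_k$ wherever $J_k=0$. Using $\psi'\ge1/2$ on $[-1,1)$,

$$
(\varphi-u_k)(J_k\lambda-\lambda_k)\ge(\varphi-u_k)(\lambda-\lambda_k)\ge\tfrac12\lambda^0(\varphi-u_k)^2-2|\lambda-q\lambda^0|.
$$

By (16) and the convergence of the pilot, $\limsup\bar I[\lambda^*(\varphi-u_k)^2]\le4\zeta/\eta$. The bound on $\psi'$ also gives $\lambda^*(\varphi-u^*)^2\le4|\lambda-q\lambda^*|$. As $\zeta$ is arbitrary, $\bar I[\lambda^*(u_k-u^*)^2]\to0$. Cauchy–Schwarz and the convergence of the pilot now yield

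$$
\bar I[(\lambda^*+\lambda^0)|u_k-u^*|]\to0.\tag{17}
$$

**Step 3: convergence of $\lambda_k$.** Fix $L>0$. On the set $\{\lambda\le L\lambda^*\}$, we have $\psi'(u^*)\le(1+L)^2/2$ and $1-u^*\ge2/(1+L)$. On this set, convexity of $\psi$ gives

$$
(\lambda-\lambda_k)_+\le L|\lambda^*-\lambda^0|+\tfrac12(1+L)^2\lambda^0|u_k-u^*|.
$$

Once $\bar u\ge1-1/(1+L)$, we also have on this set

$$
(1-J_k)\lambda\le L(1+L)\lambda^*|u_k-u^*|.
$$

Off the set, both left-hand sides are at most $\lambda$. Moreover, $\mu\{\lambda\mathbf 1(\lambda>L\lambda^*)\}\to0$ as $L\to\infty$, because $\lambda^*>0$. Thus (17) implies

$$
\bar I[(\lambda-\lambda_k)_+]\to0,\qquad\bar I[(1-J_k)\lambda]\to0.
$$

Taking $\varphi=1$ in (15) then gives $\bar I[\lambda-\lambda_k]\to0$. The identity $|x|=2x_+-x$ shows that $\mathbb E\Xi_m=\bar I[|\lambda-\lambda_k|]\to0$. ∎

*Proof of Theorem 3.4.* By (8), $m^{-1}\sum_k\mathbb E_k|D_k-1|\le\Xi_m$. On $\{\rho_k<T\}$, we have $D_k\ge G(T)/\eta$. So for any $\zeta>0$,

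$$
D_k\mathbf 1(\rho_k<T)\le(1+\zeta^{-1})|D_k-1|+\mathbf 1\{G(T)\le(1+\zeta)\eta\}.
$$

By (10), for every score and every $\theta$,

$$
-(2+\zeta^{-1})\Xi_m-\mathbb P\{G(T)\le(1+\zeta)\eta\}\ \le\ \frac1m\sum_k\mathbb E_k(W_kY_{\theta,k})-\mathbb EY_\theta\ \le\ \Xi_m.
$$

The difference between $\Psi(\theta)$ and $m^{-1}\sum_k\mathbb E_k(W_kY_{\theta,k})$ is an average of martingale differences, with second moment at most $1/(\eta^2m)$.

Fix $\beta>0$, and choose $\zeta$ so that $\mathbb P\{\eta<G(T)\le(1+\zeta)\eta\}<\beta/2$. Lemma C.1 and Chebyshev's inequality show that

$$
\sup_{\theta\in\mathbb R}\ \mathbb P\Big(\Psi(\theta)-\mathbb EY_\theta\notin\big[-\beta-\mathbb P\{G(T)\le\eta\},\ \beta\big]\ \Big|\ \mathcal D_{\rm tr}\Big)\to0
$$

in probability. The nested-event argument following (14) turns this into the two coverage bounds with slack $\beta/s_\tau$. Since $\beta$ is arbitrary, the theorem follows. ∎

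## Appendix D. Proof of the lower bounds

In both parts, $T>1$ and

$$
G(t)=1-\{1-\pi(Z)\}(t\wedge1)
$$

for a function $\pi$ with values in $[0,1]$. Assumption 2.1 holds with hazard $(1-\pi)/\{1-(1-\pi)t\}$ for $t<1$ and zero afterwards. The event is observed with probability $\pi(Z)$. Otherwise, $X$ is uniform on $(0,1)$.

### D.1 Proof of Theorem 5.1(i)

**Construction.** Under $P_0$, let $\pi=1/2$ and let $T$ be uniform on $(1,2)$, independently of $Z$. Use the censoring hazard of $P_0$ as the pilot, and write $F_0$ for its coverage function.

Divide $(0,1)$ into $B$ equal blocks. Let $\sigma(z)$ equal $+1$ on one half of each block and $-1$ on the other, in either order. Let $\phi=\alpha$ on $(1,2-\alpha]$ and $\phi=-(1-\alpha)$ on $(2-\alpha,2)$, so that $\int_1^2\phi=0$. Define $P_\sigma$ by

$$
\pi(z)=\frac{1+r_0\sigma(z)}2,\qquad p(t\mid z)=1+\frac{a\,\sigma(z)\phi(t)}{1+r_0\sigma(z)},\quad1<t<2,
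$$

where $p(t\mid z)$ is the conditional density of $T$. Let $\mathcal P$ consist of these laws for all $B$ and $\sigma$.

**Size of the errors.** We have $\pi\in[3/8,5/8]$ and $p(t\mid z)\in[2/3,4/3]$. On this range, the derivative of $\sqrt\lambda$ with respect to $\pi$ has absolute value at most $\tfrac12(3/8)^{-2}<4$. Hence $r\le2r_0$.

For $t<1$, we have $|h_\theta(t)-F_0(\theta)|\le a/3$, and both hazards vanish after time one. Therefore

$$
\|h_\theta-F_0(\theta)\|_2\le(a/3)\sqrt{1+\log2}\le a.
$$

**Indistinguishability.** One observation has density $\{1+r_0\sigma(z)+a\sigma(z)\phi(t)\}/2$ when $\Delta=1$, and $\{1-r_0\sigma(z)\}/2$ when $\Delta=0$. Both are affine in $\sigma(z)$.

Choose the order of signs independently and uniformly in each block. Whenever the $n$ covariates fall in distinct blocks, the averaged joint density equals the joint density under $P_0$. So the mixture is within total variation distance $n^2/B$ of the sample law under $P_0$.

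**Separation.** Under every $P_\sigma$,

$$
F(2-\alpha)=1-\alpha-\frac{\alpha(1-\alpha)ar_0}{1-r_0^2}\le1-\alpha-3\delta.
$$

If $F_0(\hat\theta)\le1-\alpha+\delta$, then $\hat\theta\le2-\alpha+\delta$. The density bound then gives $F(\hat\theta)\le1-\alpha-\delta$ under $P_\sigma$. The sum in the theorem is therefore at least $1-n^2/B$. Let $B\to\infty$. ∎

### D.2 Proof of Theorem 5.1(ii)

Given $Z$, let $T$ be uniform on $(1,2)$ if $\pi(Z)>0$, and uniform on $(3,4)$ if $\pi(Z)=0$. The law $Q_\pi$ of one observation is affine in $\pi$. The total variation distance between $Q_\pi$ and $Q_{\pi'}$ is $\int|\pi-\pi'|$.

Fix $\theta_0$ with $2-\alpha<\theta_0<\min(2,3-2\alpha)$. By hypothesis,

$$
Q_\pi^n(\hat\theta\le\theta_0)\to1\qquad\text{whenever }\inf\pi>0.\tag{18}
$$

We construct a single function $\pi$ in stages, starting from $E_1=(0,1)$ and $n_0=1$. At stage $j$, the set $E_j$ has measure $1/2+2^{-j}$. Outside $E_j$, the function $\pi$ is already defined and bounded away from zero.

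Put $L_j=2^j+2$ and $\beta_j=\min\{1/L_j,\ 2^{-j}/(10n_{j-1})\}$. Let $\pi_j$ equal $\pi$ outside $E_j$ and $\beta_j$ on $E_j$. By (18), there is $n_j>n_{j-1}$ with

$$
Q_{\pi_j}^{n_j}(\hat\theta\le\theta_0)\ge0.9.
$$

Divide $E_j$ into $10n_j^2$ blocks of equal measure, and each block into $L_j$ cells of equal measure. Select one cell from each block, independently and uniformly. Let $\pi_j'$ equal $L_j\beta_j$ on the selected cells, zero on the rest of $E_j$, and $\pi$ outside $E_j$.

The mean of $\pi_j'$ is $\pi_j$. As in Section D.1, the averaged sample density agrees with that of $Q_{\pi_j}^{n_j}$ unless two covariates share a block. That event has probability at most $0.1$. Hence some selection satisfies

$$
Q_{\pi_j'}^{n_j}(\hat\theta\le\theta_0)\ge0.8.
$$

Fix such a selection and set $\pi=L_j\beta_j$ on the selected cells. Let $E_{j+1}$ be the rest of $E_j$. Its measure is $(1/2+2^{-j})(1-1/L_j)=1/2+2^{-j-1}$, as the next stage requires.

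Finally, set $\pi=0$ on $\bigcap_jE_j$, which has measure $1/2$. For every $j$,

$$
\int|\pi-\pi_j'|\le\sum_{i>j}\beta_i\le\frac1{10n_j}.
$$

It follows that $Q_\pi^{n_j}(\hat\theta\le\theta_0)\ge0.7$ for every $j$. Under this distribution, $F(\theta_0)=(\theta_0-1)/2<1-\alpha$. The claim holds with $c=1-\alpha-(\theta_0-1)/2$. ∎
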